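\documentclass{article}
\usepackage{times,fullpage,natbib,url}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{sketch}{Proof Sketch}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\fhat{\hat f}
\def\Shat{\hat\Sigma}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Two-Stage Regression With Missing Data:\\ The Price Of Ignoring The Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-stage method for regression with missing data first builds a representation of the incomplete records without using labels, and then fits a linear regressor on it. This paper determines the worst-case cost of working in this way. We consider Gaussian factor models with $D$ features that are read one at a time, each choice depending only on earlier readings, so that the data are missing at random. Over models with condition number at most $2^D$, the number of records plus the dimension of the representation needed by the best two-stage method lies between $\exp(c\sqrt D)$ and $\exp(C\sqrt D\log D)$. Fitting the factors and the regressor jointly needs only polynomially many records. The lower bound is unconditional, and a bound of $\exp(D^c)$ persists for condition number at most $D$. The upper bound is attained by adding minors of an estimated precision matrix to the usual imputed features.
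\end{abstract}

\section{Introduction}
Incomplete data are usually handled in two steps. The analyst first fills in the gaps, or learns a low-dimensional code for each record, and then passes the result to a regression routine. The first step needs no labels, and its output can be shared by many prediction tasks. Principal component regression has this form, as does regression on imputed values, and so does a linear model trained on top of a pretrained encoder.

\citet{ganti} challenged this practice. For data lying near a subspace, they argued that any procedure which estimates the subspace without the labels must use the labels inefficiently, and they proposed to learn the subspace and the regressor together. Their evidence was an experimental comparison with one two-stage method. This leaves open whether a better first stage, or a large supply of unlabeled records, would close the gap, and how large the gap can be.

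The answer depends on how the entries go missing. If the missingness is independent of the data, the gap is at most polynomial. Now consider a sensor network in which readings are costly, so that the next sensor is chosen in view of the readings already taken. Such data are missing at random in the sense of \citet{rubin}, and likelihood inference can ignore the polling rule. {\em We prove that in this setting the best two-stage method has worst-case cost $\exp(D^{1/2+o(1)})$, while joint learning needs only polynomially many records.}

\subsection{Contributions.}
All results concern the Gaussian factor model of Section~\ref{sec:model}. A two-stage method has an arbitrary label-blind first stage, which turns $N$ records into $p$ features. Its second stage outputs a linear combination of those features.
\begin{enumerate}
\item We show that if $\log(DN)\log(Dp)\le cD$, then every two-stage method is essentially no better than predicting zero on some member of an explicit family of models (Theorem~\ref{thm:lower}). These models have condition number polynomial in $DN$. A polynomial-time method predicts almost perfectly on all of them from $D$ labeled records.
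\item We give a two-stage method that matches this trade-off up to a factor $\log^2D$ once $\log N\ge C\sqrt D\log D$. It works for every sequential reading rule and for condition numbers up to $2^D$ (Theorem~\ref{thm:upper}). The two bounds identify the exponent $\sqrt D$ (Corollary~\ref{cor:main}).
\item We show that a lower bound of $\exp(D^c)$ holds already when the condition number is at most $D$ (Theorem~\ref{thm:cond}).
\end{enumerate}

\section{Problem Formulation: Two-Stage Regression With Missing Data}
\label{sec:model}
We use the Gaussian version of the model of \citet{ganti}:
\begin{equation}\label{eqn:model}
x=Ua+\epsilon_x,\qquad y=w^\top a+\epsilon_y .
\end{equation}
Here $U\in\bbR^{D\times d}$ with $d<D$, and $\|w\|\le1$. The variables $a\sim N(0,I_d)$, $\epsilon_x\sim N(0,I_D)$ and $\epsilon_y\sim N(0,1-\|w\|^2)$ are independent. Put $\Sigma=I+UU^\top$ and $b=Uw=\bbE\,xy$. For $\kappa\ge3$, let $\cM(D,\kappa)$ be the set of such models with $\Sigma\preceq\kappa I$. Their covariance matrices have condition number at most $\kappa$.

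A {\em record} is a pair $\omega=(\Omega,x_\Omega)$, where the mask $\Omega\subseteq\{1,\dots,D\}$ lists the observed entries. A labeled record also contains $y$. Training and test records are i.i.d. The mechanism that produces $\Omega$ is {\em ignorable} if $\bbP(\Omega=S\mid x,y)$ is a function of $x_S$ for every $S$. It is {\em sequential} if it reads entries of $x$ one at a time, and chooses the next entry, or stops, using only the entries already read and independent random bits. The order of reading need not be recorded. Sequential mechanisms are the randomized monotone processes of \citet{robins}. They are ignorable, and they include every mask that is independent of the data.

The risk of a predictor is $L(f)=\bbE(y-f(\omega))^2$, so that $L(0)=1$. Under an ignorable mechanism, $y$ given $\omega$ is Gaussian with variance at most one and mean
\begin{equation}\label{eqn:bayes}
f^*(\omega)=b_\Omega^\top\Sigma_\Omega^{-1}x_\Omega
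=w^\top U_\Omega^\top(I+U_\Omega U_\Omega^\top)^{-1}x_\Omega=:f_{U,w}(\omega).
\end{equation}
We write $L^*=L(f^*)$. The excess risk is $L(f)-L^*=\bbE(f-f^*)^2$.

\begin{defn}\label{def:two}
An $(N,p)$ two-stage method first sees $N$ records without labels. From these and its own random bits it chooses a linear space $\cV$ of functions of a record, with $\dim\cV\le p$. It then outputs some $\fhat\in\cV$, using any amount of labeled data. The labeled data may include the $N$ records seen earlier.
\end{defn}

Neither stage is limited in computation. The definition covers label-blind imputation, matrix completion or encoding, followed by least squares, ridge regression or the LASSO. In particular it covers the baseline MPCR of \citet{ganti}. With $p=N$ it covers every kernel expansion $\sum_{i\le N}\theta_iK(\omega_i,\cdot)$ with a label-blind kernel, and every estimator that is linear in $N$ labels. It does not cover a second stage that learns nonlinear features from the labels. Some such restriction is necessary, since otherwise the first stage could pass the raw records to a joint method.

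\textbf{Notation}. $U_\Omega$ consists of the rows of $U$ indexed by $\Omega$, and $\Sigma_\Omega$ is the corresponding principal submatrix. Norms are Euclidean or spectral unless marked otherwise, and $\TV$ is total variation distance. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We assume $D\ge2$.

\section{Related Work}
Two-stage methods have good guarantees for approximately low-rank data with independent masks \citep{agarwal,ayme24}. For general mechanisms, \citet{lemorvan21} show that almost every imputation is consistent when followed by a universally consistent learner. They also find experimentally that joint training performs best. Their consistency theorem does not compare the sample sizes of the two approaches.

Since \eqref{eqn:bayes} is linear for each mask, $D2^{D-1}$ fixed features always suffice. \citet{lemorvan20a} and \citet{ayme22} analyze this pattern-by-pattern regression, whose worst-case excess risk from $n$ records is of order $D2^D/n$ up to logarithmic and scale factors. \citet{ayme22} also prove exponential minimax lower bounds. These hold for all estimators over a much larger class of distributions, so they do not separate joint methods from two-stage ones.

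The closest earlier work is that of \citet{hazan}. They give an example in which a label-blind low-rank completion destroys linear separability. They also construct fixed features by expanding a matrix inverse in a Neumann series, an idea that reappears in \citet{lemorvan20b}. The degree of this expansion grows polynomially with the condition number. We expand an adjugate instead, and the degree we need is governed by the number of unlabeled records.

Recent work studies Gaussian parameter estimation under non-ignorable missingness \citep{bhatt,verchand,caramanis}. We know of no earlier superpolynomial separation between joint and two-stage prediction in a Gaussian model with ignorable missingness.

We use three standard tools. The dimension argument behind Lemma~\ref{lem:dim} is the usual route to lower bounds for kernel methods on parities \citep[see][]{kamath}. Our first construction hides the terms of a sum by additive secret sharing. Our second stage is the least squares variant of \citet{vovk} and \citet{azoury}, analyzed by leaving one out as in \citet{forster}.

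\section{A Joint Approach And A Two-Stage Algorithm}
\subsection{Learning Via Joint Least Squares}\label{sec:joint}
The joint method fits \eqref{eqn:bayes} directly to $n\ge2$ labeled records. It clips the labels and the values of $f_{U,w}$ to $[-2\sqrt{\log n},2\sqrt{\log n}]$. It then minimizes the empirical squared loss over a minimal $(n\kappa D)^{-1}$-net of $\{(U,w):\|U\|^2\le\kappa,\ \|w\|\le1\}$.

\subsection{Learning Features Without Labels}
Let $\Shat$ be an estimate of $\Sigma$. Given a record, let $K$ be the $D\times D$ matrix that equals $\Shat_\Omega^{-1}$ on $\Omega\times\Omega$ and is zero elsewhere. The vector $z=Kx$ depends only on the record, and $\Shat z$ is the usual conditional-mean imputation. If $\Shat=\Sigma$, then $f^*=b^\top z$.

Under a sequential mechanism, $\Shat$ can fit the unlabeled records extremely well and still be far from $\Sigma$. We therefore add features that let the second stage repair it. Let $\phi(\omega)$ list all minors of the $D\times(D+1)$ matrix $[K\ z]$ that use the last column and have order at most $m$. There are $p\le\sum_{j\le m}D^{2j-1}\le D^{2m}$ of them. For $m=1$ we recover $\phi=z$.

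\begin{algorithm}[h]
\caption{Two-stage regression with minors. Input: $\kappa$, $m$, $N$ unlabeled records, and $n\le N$ further labeled records $(\omega_i,y_i)$. Output: $\fhat$}
\label{alg}
\begin{algorithmic}[1]
\STATE Let $\cN$ be a minimal $1/N$-net of $\{I\preceq\Sigma'\preceq\kappa I\}$ in Frobenius norm.
\STATE Choose $\Shat\in\cN$ to maximize the product, over the unlabeled records, of the $N(0,\Shat_\Omega)$ density at $x_\Omega$.
\STATE Form the feature map $\phi$ from $\Shat$, and put $G=\sum_{i\le n}\phi(\omega_i)\phi(\omega_i)^\top$.
\STATE Define $\psi(\omega)=\bigl(G+\phi(\omega)\phi(\omega)^\top\bigr)^\dagger\phi(\omega)$, where $\dagger$ is the pseudoinverse.
\STATE Return $\fhat(\omega)=\psi(\omega)^\top\sum_{i\le n}y_i\phi(\omega_i)$.
\end{algorithmic}
\end{algorithm}

Only Step 5 uses labels, and it returns a linear combination of the $p$ coordinates of $\psi$. Hence Algorithm~\ref{alg} is a $(2N,p)$ two-stage method.

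\subsection{Computational Cost}
Neither method needs to know the mechanism. Steps 3--5 take time polynomial in $D$, $n$ and $p$. Step 2 and joint least squares search over exponentially large nets, so their guarantees are statistical. The separation in Theorem~\ref{thm:lower} is nevertheless witnessed by a polynomial-time algorithm.

\section{Risk Bounds}
We begin with the lower bound.

\begin{thm}\label{thm:lower}
Suppose that $N,p\ge1$ and $\log(DN)\log(Dp)\le cD$. There are a sequential mechanism and a finite family of models in $\cM(D,(DN)^C)$, all with $w=(1,0,\dots,0)$, such that the following hold.
\begin{enumerate}
\item[(a)] Every $(N,p)$ two-stage method has $\bbE L(\fhat)\ge1-C/D$ on some model of the family. This holds even if the method knows the mechanism and the family.
\item[(b)] A polynomial-time algorithm using $D$ labeled records has $\bbE L(\fhat)\le C/D$ on every model of the family.
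\end{enumerate}
\end{thm}

\begin{sketch}
The matrix $U$ contains $k$ unknown signs. The mechanism passes the value of $y$ through $k$ layers of sensors, and at random either applies or skips the sign of each layer. The readings therefore reveal $y$ times a random parity of the signs. Each layer uses $O(\log(DN))$ sensors, selected in view of earlier readings, to cancel the offsets that would expose its sign. Unlabeled records then carry almost no information about the signs, and the $2^k$ possible Bayes predictors are nearly orthogonal. Appendix~\ref{app:lower} has the details.
\end{sketch}

One might expect a better construction to force the full cost $2^{\Omega(D)}$ of pattern-by-pattern regression. Our second theorem shows that no sequential mechanism does so.

\begin{thm}\label{thm:upper}
Suppose that $N\ge(D\log\kappa)^C$ and $\log N\ge C\sqrt D\log D$. Run Algorithm~\ref{alg} with
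\[
m=\Bigl\lceil 9+\frac{48D\log D}{\log N}\Bigr\rceil,\qquad n=\lceil N^{1/20}\rceil .
\]
Then $p\le D^{2m}\le N^{1/50}$, and for every model in $\cM(D,\kappa)$ and every sequential mechanism,
\[
\bbE L(\fhat)-L^*\le CN^{-1/40}.
\]
If the mask is independent of $(x,y)$, the same risk bound holds with $m=1$ and $p=D$, assuming only $N\ge(D\log\kappa)^C$.
\end{thm}

\begin{sketch}
The likelihood forces $\Shat$ to reproduce the conditional mean and variance of each successive reading. Agreement of the variances gives $\det\Shat_\Omega\approx\det\Sigma_\Omega$. Agreement of the means confines $x_\Omega$ to a slab of width $N^{-c}$ for every direction in which the two regressions differ. A mechanism has at most $3D^D$ reading orders, so it can arrange this in only $O(D\log D/\log N)$ directions at once. Thus $\Shat_\Omega^{-1}\Sigma_\Omega$ is nearly a low-rank perturbation of the identity with determinant one. Its inverse is nearly its adjugate, which is nearly a polynomial of low degree. Appendix~\ref{app:upper} has the details.
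\end{sketch}

\begin{cor}\label{cor:main}
Fix $\varepsilon\in(0,1)$. Let $M$ be the least integer for which some $(M,M)$ two-stage method has expected excess risk at most $\varepsilon$ for every model in $\cM(D,2^D)$ and every sequential mechanism. For all sufficiently large $D$,
\[
\exp\bigl(c\sqrt D\bigr)\le M\le\exp\bigl(C\sqrt D\log D\bigr).
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $N=p=\lceil\exp(c\sqrt D)\rceil$. Then $(DN)^C\le2^D$, and part (b) gives $L^*\le C/D$. For the upper bound, apply Theorem~\ref{thm:upper} with $N=\lceil\exp(C\sqrt D\log D)\rceil$.
\end{proof}

Joint learning needs polynomially many records on the same class. This follows from a standard covering argument, given in Appendix~\ref{app:joint}.

\begin{prop}\label{prop:joint}
For every model in $\cM(D,\kappa)$ with $d$ factors and every ignorable mechanism, joint least squares satisfies
$\bbE L(\fhat)-L^*\le CDd\log(n)\log(n\kappa D)/n$.
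\end{prop}

The theorems also describe how records and features trade against each other over $\cM(D,2^D)$. For $\exp(C\sqrt D\log D)\le N\le\exp(cD)$, the least number of features giving a fixed excess risk $\varepsilon\in(0,1)$ satisfies
\[
\frac{cD}{\log N}\le\log(Dp)\le\frac{CD\log^2D}{\log N}
\]
for large $D$. If $N$ is polynomial in $D$, Theorem~\ref{thm:lower} forces $p\ge2^{\Omega(D/\log D)}$. In that range pattern-by-pattern features are optimal up to a logarithm in the exponent. If $p$ is polynomial in $D$, as it is for an imputation, the theorem forces $N\ge2^{\Omega(D/\log D)}$.

The condition number in Theorem~\ref{thm:lower} grows with $N$. This would leave room for a two-stage method whose cost is polynomial in $D$ and $\kappa$ together. A different construction, given in Appendix~\ref{app:cond}, rules that out.

\begin{thm}\label{thm:cond}
For all sufficiently large $D$ there are a sequential mechanism and a finite family of models in $\cM(D,D)$, each with $w=(1,0,\dots,0)$ and $L^*\le D^{-c}$, with the following property. If $N,p\le\exp(D^c)$, then every $(N,p)$ two-stage method has $\bbE L(\fhat)\ge1-D^{-c}$ on some model of the family.
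\end{thm}

\section{Conclusions and Future Work}
For Gaussian factor models, the advantage of joint learning anticipated by \citet{ganti} is at most polynomial under independent masks. Under sequential ignorable masks it reaches $\exp(D^{1/2+o(1)})$. This is a worst-case statement. Our mechanisms are designed for the purpose and produce no complete records, and we make no claim about typical data.

Several questions remain. There is a factor $\log D$ between the exponents in Corollary~\ref{cor:main}, and we have not optimized the exponent in Theorem~\ref{thm:cond}. The proof of Theorem~\ref{thm:upper} uses the existence of a reading order, and we do not know whether the theorem extends to ignorable mechanisms that are not sequential.

\appendix
\section{Towards Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For $s\in\{\pm1\}^k$ and $J\in\{0,1\}^k$, put $\chi_s(J)=\prod_is_i^{J_i}$. These functions are orthonormal when $J$ is uniform. Both of our mechanisms begin by drawing a uniform $J$. We append $J$ to the record, which can only help a two-stage method.

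\begin{lemma}\label{lem:dim}
Consider models indexed by $s\in\{\pm1\}^k$, and let $Q_s$ be the law of an unlabeled record. Suppose that
\begin{enumerate}
\item[(i)] there is a measure $\mu$ of mass at least $1-\eta$ with $\mu\le Q_s$ for all $s$;
\item[(ii)] there is a function $v$ of the record with $|v|\le\Lambda$ and $\bbE_s(y-\chi_s(J)v)^2\le\delta^2\le1$ for all $s$.
\end{enumerate}
Then every $(N,p)$ two-stage method satisfies
\[
2^{-k}\sum_s\bbE_sL(\fhat)\ge1-5\delta-\Lambda^2(\eta+p2^{-k})-N\eta .
\]
\end{lemma}
\begin{proof}
Fix a space $\cV$ of dimension at most $p$. Functions outside $L^2(\mu)$ have infinite risk, so we may assume $\cV\subseteq L^2(\mu)$. Let $\Pi$ be the orthogonal projection onto $\cV$, and let $a_s$ be the distance from $\chi_sv$ to $\cV$ in $L^2(\mu)$.

The marginal of $J$ under $\mu$ is dominated by the uniform law. Hence $\|\sum_s\theta_s\chi_sv\|_\mu^2\le\Lambda^2\sum_s\theta_s^2$ for all real $\theta_s$. By duality, $\sum_s\langle e,\chi_sv\rangle_\mu^2\le\Lambda^2$ for every unit vector $e$. Summing over an orthonormal basis of $\cV$ gives $\sum_s\|\Pi\chi_sv\|_\mu^2\le p\Lambda^2$. By (i) and (ii), $(1-\delta)^2-\Lambda^2\eta\le\|v\|_\mu^2\le(1+\delta)^2$. Therefore
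\[
2^{-k}\sum_sa_s^2\ge(1-\delta)^2-\Lambda^2(\eta+p2^{-k}).
\]
By the triangle inequality, every $f\in\cV$ has risk at least $(a_s-\delta)_+^2\ge a_s^2-2\delta(1+\delta)$ in model $s$. So the least risk in $\cV$, averaged over $s$, is at least $1-5\delta-\Lambda^2(\eta+p2^{-k})$.

Finally, $Q_s^{\otimes N}\ge\mu^{\otimes N}$ for every $s$, and $\mu^{\otimes N}$ has mass at least $1-N\eta$. Integrate the last bound over $\mu^{\otimes N}$ and the method's random bits.
\end{proof}

\textbf{The models}. Let $B=\lceil C_0\log_2(DN)\rceil$ for a large constant $C_0$, and put
\[
V=2^B,\qquad k=\lfloor D/(21B)\rfloor,\qquad \ell=4B,\qquad c_j=V^22^{-j}\quad(1\le j\le\ell).
\]
If $c$ is small enough, the hypothesis of the theorem gives $2^k\ge D^3p$. In particular $21B\le D$. The sums $\sum_je_jc_j$ with $e_j=\pm1$ lie in $[-V^2,V^2]$, and they approximate every point of that interval within $V^{-2}$.

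We call the latent factors sources, and the entries of $x$ sensors. The sources are independent centered Gaussians with the following standard deviations, for $1\le i\le k$ and $0\le j\le\ell$:
\[
y:\ 1,\qquad R_i:\ 1,\qquad P_i:\ V,\qquad P_{k+1}:\ V^{-1},\qquad G_{ij}:\ V^3 .
\]
Each sensor reports a linear form in the sources, plus independent Gaussian noise of standard deviation $\sigma=V^{-4}$. There is a {\em start} sensor $P_1-y$. Each layer $i\le k$ has the following sensors:
\begin{itemize}
\item a {\em reference} $R_i$;
\item {\em shares} $G_{i0}+s_i^\beta P_i$ and $G_{ij}-e\,s_i^\beta c_jR_i$, for $\beta\in\{0,1\}$, $e\in\{\pm1\}$ and $1\le j\le\ell$;
\item a {\em total} $P_{i+1}+\sum_{j=0}^\ell G_{ij}$.
\end{itemize}
This makes $1+k(16B+4)\le D$ sensors, and there are fewer sources than sensors. We pad with pure-noise sensors that are never read. Standardizing the sources and dividing all readings by $\sigma$ gives a model of the form \eqref{eqn:model}, with $w=(1,0,\dots,0)$ and $\|\Sigma\|\le1+D^2V^{14}\le(DN)^C$. We keep the original scale in the proof.

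\textbf{The mechanism}. Draw $J$, read the start sensor, and call its value $u_1$. Then do the following for $i=1,\dots,k$.
\begin{enumerate}
\item Read the reference, and call its value $r_i$.
\item Choose signs $e_j$ so that $\rho_i=\sum_je_jc_j$ is nearest to $u_i/r_i$.
\item Read the $\ell+1$ shares with $\beta=J_i$ and, for $j\ge1$, $e=e_j$. Call their values $g_{i0},\dots,g_{i\ell}$.
\item Read the total, and let $u_{i+1}$ be its value minus $\sum_jg_{ij}$.
\end{enumerate}
This rule is sequential and does not involve $s$. Put $q_0=y$ and $q_i=s_i^{J_i}(P_i-\rho_iR_i)$. Then
\[
u_i=P_i-q_{i-1}+\nu_i\quad(i\le k+1),\qquad r_i=R_i+\nu_i',
\]
where $\nu_i'$ is one sensor noise and $\nu_i$ is a signed sum of at most $\ell+2$ sensor noises. Substituting for $P_i$ and $R_i$ gives
\begin{equation}\label{eqn:rec}
q_i=s_i^{J_i}\bigl(q_{i-1}+(u_i-\rho_ir_i)-\nu_i+\rho_i\nu_i'\bigr).
\end{equation}
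Let $v$ be $-u_{k+1}$ clipped to $[-B,B]$.

\begin{lemma}\label{lem:hide}
Let $\eta=(DN)^{-4}$. Condition (i) of Lemma~\ref{lem:dim} holds. Moreover, in each model $s$ we have $|v-\chi_s(J)y|\le B/V\le\eta$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
List the quantities $u_1,r_1,g_{10},\dots,g_{1\ell},u_2,\dots,u_{k+1}$ as $Z=(Z_t)$. There are at most $D$ of them, and the record is a function of $(J,Z)$ that does not involve $s$. Let $\epsilon$ be the vector of sensor noises and let $y'=\chi_s(J)y$. The law of $(J,y',\epsilon)$ is the same for all $s$.

Each $Z_t$ is the sum of a source that has not appeared before, namely $P_i$, $R_i$ or $G_{ij}$, and a remainder $h_t$. Solving for the earlier sources shows that $h_t$ is a function of $(s,J,y',\epsilon,Z_{<t})$. Let $\tau_t$ be the standard deviation of the new source. Given $(J,y',\epsilon)$, the density of $Z$ is
\[
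\prod_t(2\pi\tau_t^2)^{-1/2}\exp\bigl(-(Z_t-h_t)^2/2\tau_t^2\bigr).
\]
Define a law $\bbP^\circ$ for $(J,y',\epsilon,Z)$ by replacing $h_t$ with $h_t^\circ$. Here $h^\circ_t=-y'$ for the last index, and $h_t^\circ=0$ otherwise. This law does not involve $s$. Let $\cG$ be the event
\[
|y'|\le B,\qquad\|\epsilon\|_\infty\le\sigma B,\qquad|Z_t-h_t^\circ|\le B\tau_t\ \text{ for all }t,\qquad|r_i|\ge V^{-1/2}\ \text{ for all }i.
\]
Then $\bbP^\circ(\cG^c)\le CDe^{-B^2/2}+kV^{-1/2}\le CDV^{-1/2}$.

On $\cG$ we have $|u_i/r_i|\le BV^{3/2}\le V^2$ for $i\le k$, and hence $|u_i-\rho_ir_i|\le BV^{-2}$. Also $|\nu_i|\le V^{-2}$ and $|\rho_i\nu_i'|\le BV^{-2}$. By \eqref{eqn:rec},
\[
\Bigl|q_i-y\prod_{l\le i}s_l^{J_l}\Bigr|\le3kBV^{-2}\le DV^{-2}/7 .
\]
Consequently $|q_i|\le B+1$, $|P_i|\le2BV$ and $|R_i|\le2B$ for $i\le k$. We obtain the following bounds.
\[
\begin{array}{c|cccc}
Z_t& u_i\ (i\le k)& r_i& g_{ij}& u_{k+1}\\\hline
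\text{bound on }|h_t-h_t^\circ|& B+2&\sigma B&2BV^2&DV^{-2}\\
\tau_t& V&1&V^3&V^{-1}
\end{array}
\]
In every case $|h_t-h_t^\circ|\le(D/V)\tau_t$. So on $\cG$, for every $s$, the log density ratio of model $s$ to $\bbP^\circ$ is at least
\[
-D\bigl(BD/V+D^2/2V^2\bigr)\ge-2D^3/V .
\]
Thus every model dominates $e^{-2D^3/V}\bbP^\circ(\,\cdot\cap\cG)$. This measure has mass at least $1-\eta$ when $C_0$ is large, and we take $\mu$ to be its image on records. In particular $\cG$ has probability at least $1-\eta$ in every model. On $\cG$ we have $|u_{k+1}+y'|\le B/V$ and $|y'|\le B$, which gives the second claim.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:lower}}. Lemma~\ref{lem:hide} and the Cauchy--Schwarz inequality give
\[
\bbE_s(y-\chi_s(J)v)^2\le\eta^2+2\sqrt{3\eta}+2B^2\eta\le C/D^2 .
\]
Apply Lemma~\ref{lem:dim} with $\Lambda=B\le D$, $\delta=C/D$ and $2^k\ge D^3p$. This proves (a).

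For (b), each labeled record satisfies $\operatorname{sign}(yv)=\chi_s(J)$ except with probability $\eta+\bbP(|y|\le\eta)\le2D^{-4}$. This is a linear equation over $\mathbb F_2$ in the bits of $s$. The $D$ vectors $J$ span $\mathbb F_2^k$ except with probability $2^{k-D}$. Hence Gaussian elimination returns $\hat s=s$ with probability at least $1-C/D$. If it finds no unique solution, choose $\hat s$ arbitrarily. The predictor $\chi_{\hat s}(J)v$ has risk at most $C/D^2$ if $\hat s=s$, and at most $C$ otherwise. \qed

\section{Towards Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix a sequential mechanism. Its {\em path} $\pi=(i_1,i_2,\dots)$ is the ordered list of entries that it reads. There are at most $3D^D$ paths. Let $\tilde Q_\Sigma$ be the law of $(\pi,x_\pi)$ when $x\sim N(0,\Sigma)$. Its density is the $N(0,\Sigma_\pi)$ density at $x_\pi$, times a factor that does not involve $\Sigma$. So Step 2 of Algorithm~\ref{alg} maximizes the likelihood for these laws, although it does not see the order.

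Throughout we use $N\ge(D\log\kappa)^C$, with $C$ large, to absorb fixed powers of $D$, $\log\kappa$ and $\log N$ into small powers of $N$.

\begin{lemma}\label{lem:mle}
$\tau:=\bbE\,\TV(\tilde Q_\Sigma,\tilde Q_{\Shat})\le CD\sqrt{\log(\kappa DN)/N}$.
\end{lemma}
\begin{proof}
We have $|\cN|\le(3\kappa DN)^{D^2}$. Choose $\Sigma'\in\cN$ with $\|\Sigma-\Sigma'\|_F\le1/N$. Since $\Sigma,\Sigma'\succeq I$, the relative entropy between the two Gaussians is at most $\|\Sigma-\Sigma'\|_F^2/2$. By Pinsker's inequality, replacing $\Sigma$ with $\Sigma'$ changes the law of the sample by at most $N^{-1/2}$ in total variation. It therefore suffices to treat $\Sigma\in\cN$.

Let $\Sigma''\in\cN$ satisfy $\TV(\tilde Q_\Sigma,\tilde Q_{\Sigma''})\ge t$. The Hellinger affinity of these laws is at most $\sqrt{1-t^2}$. Markov's inequality for the square root of the likelihood ratio gives $\bbP(\Shat=\Sigma'')\le e^{-Nt^2/2}$. Take a union bound with $t^2=2\log(N|\cN|)/N$.
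\end{proof}

For a fixed path $\pi$, let $\Gamma$ and $\hat\Gamma$ be the lower triangular matrices with positive diagonal such that $\Gamma\Sigma_\pi\Gamma^\top=\hat\Gamma\Shat_\pi\hat\Gamma^\top=I$. Put
\[
\xi=\Gamma x_\pi,\qquad T=\hat\Gamma\Gamma^{-1},\qquad W=T-I,\qquad A=TT^\top-I=\hat\Gamma(\Sigma_\pi-\Shat_\pi)\hat\Gamma^\top .
\]
Also put $u=N^{-1/4}$, $R=\sqrt D+\sqrt{2\log N}$ and $\Theta=D^{6D}u^{-4}$. In the next two lemmas, $\pi$ is the path of a fresh record, and probabilities include the randomness of $\Shat$. An empty path is harmless, since then $f^*$ and $\phi$ both vanish.

\begin{lemma}\label{lem:thin}
With probability at least $1-N^{-1/5}$,
\begin{equation}\label{eqn:good}
\|\xi\|\le R,\qquad\|W\xi\|\le u,\qquad|\det(I+A)-1|\le u,
\end{equation}
and the eigenvalues $\lambda_i$ of $A$ satisfy
\begin{equation}\label{eqn:eig}
\prod_i(1+|\lambda_i|/u)\le\Theta .
\end{equation}
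\end{lemma}
\begin{proof}
For every path, $\|\xi\|^2\le x^\top\Sigma^{-1}x$. The right side is $\chi^2_D$, so $\|\xi\|\le R$ except with probability $1/N$.

Condition on the history up to and including the choice of $i_t$. The probability of the choices made so far depends only on values already read. Hence $x_{i_t}$ has its usual Gaussian conditional law, say $N(\mu_t,\sigma_t^2)$ under $\Sigma$ and $N(\hat\mu_t,\hat\sigma_t^2)$ under $\Shat$. Let $\delta_t$ be the total variation distance between these two laws, with $\delta_t=0$ after the mechanism stops.

For any laws $P,P'$ and kernels $M,M'$, the triangle inequality gives
\[
\int\TV(M,M')\,dP\le\TV(P\otimes M,P'\otimes M')+\TV(P,P').
\]
Thus $\bbE\delta_t\le2\tau$. Put $u'=cu/(DR)$. Then $\max_t\delta_t\le u'$ except with probability $2D\tau/u'$.

For univariate Gaussians, $\delta_t\le c$ implies $|\sigma_t/\hat\sigma_t-1|+|\mu_t-\hat\mu_t|/\hat\sigma_t\le C\delta_t$ \citep[Theorem 1.3]{devroye}. The entries of $\xi$ and of $T\xi=\hat\Gamma x_\pi$ are the standardized residuals under $\Sigma$ and $\Shat$. Therefore
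\[
T_{tt}=\frac{\sigma_t}{\hat\sigma_t},\qquad
(W\xi)_t=\Bigl(\frac{\sigma_t}{\hat\sigma_t}-1\Bigr)\xi_t+\frac{\mu_t-\hat\mu_t}{\hat\sigma_t},\qquad
\det(I+A)=\prod_tT_{tt}^2 .
\]
For small $c$, this proves \eqref{eqn:good} outside the two exceptional events.

Now fix $\Shat$ and a path $\pi$. Without conditioning on the mechanism, $\Gamma x_\pi$ is standard Gaussian. So the probability that the mechanism follows $\pi$ and $\|W\xi\|\le u$ is at most
\[
e^{1/2}\,\bbE\exp\bigl(-\|W\Gamma x_\pi\|^2/2u^2\bigr)=e^{1/2}\det(I+W^\top W/u^2)^{-1/2}.
\]
Sum this over the paths with $\det(I+W^\top W/u^2)^{1/2}>D^D/u$. The total is at most $5u$. Outside a further event of that probability, the singular values $s_1\ge s_2\ge\cdots$ of $W$ therefore satisfy
\begin{equation}\label{eqn:sing}
\prod_j(1+s_j/u)^4\le4^D\det(I+W^\top W/u^2)^2\le\Theta .
\end{equation}

Write $W=W'+W''$, with $W'$ of rank at most $j-1$ and $\|W''\|=s_j$. Then $A$ differs from $(I+W'')(I+W'')^\top-I$ by a matrix of rank at most $2j-2$. Hence the $(2j-1)$th and $(2j)$th largest of the $|\lambda_i|$ are at most $2s_j+s_j^2$. Since $u\le1$, we have $1+(2s_j+s_j^2)/u\le(1+s_j/u)^2$. So \eqref{eqn:sing} implies \eqref{eqn:eig}.

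By Lemma~\ref{lem:mle}, the total failure probability is at most $1/N+CD^2R\tau/u+5u\le N^{-1/5}$.
\end{proof}

\begin{lemma}\label{lem:approx}
In both cases of Theorem~\ref{thm:upper} there is a vector $\theta$, depending only on $\Sigma$, $b$ and $\Shat$, such that
\[
\bbP\bigl(|f^*(\omega)-\theta^\top\phi(\omega)|>N^{-1/10}\bigr)\le N^{-1/10}.
\]
\end{lemma}
\begin{proof}
Let $\Delta=\Sigma-\Shat$, and let $Y$ be the $(D+1)\times D$ matrix obtained by placing $b^\top$ below $\Delta$. Consider the polynomial
\[
g(t)=\det(I+tK\Delta+zb^\top)-\det(I+tK\Delta).
\]
Expand both determinants in principal minors and apply the Cauchy--Binet formula. This gives
\[
g(t)=\sum_{j\ge1}t^{j-1}\sum_{\substack{|S|=|S'|=j\\ D+1\in S'}}\det\bigl([K\ z]_{S,S'}\bigr)\det\bigl(Y_{S',S}\bigr).
\]
The minors of $Y$ do not depend on the record. Let $\theta$ list those that appear above with $j\le m$. Then $\theta^\top\phi(\omega)$ is the sum of the coefficients of $g$ of degree less than $m$.

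The rows of $K$ and $z$ outside $\Omega$ vanish, so both determinants in $g$ reduce to their $\Omega\times\Omega$ blocks. Order $\Omega$ by $\pi$. On this block, $K=\hat\Gamma^\top\hat\Gamma$ and $K\Delta=\hat\Gamma^\top A\hat\Gamma^{-\top}$. Put $\beta=\Gamma b_\pi$. Then $\|\beta\|^2=b_\pi^\top\Sigma_\pi^{-1}b_\pi\le1$ and $f^*=\beta^\top\xi$. The matrix determinant lemma gives
\begin{equation}\label{eqn:adj}
g(t)=(T\beta)^\top\adj(I+tA)\,T\xi,\qquad g(1)=\det(I+A)\,f^*(\omega).
\end{equation}

Work on the event of Lemma~\ref{lem:thin}. By \eqref{eqn:good}, $|g(1)-f^*|\le uR$. In an orthonormal eigenbasis of $A$, the matrix $\adj(I+tA)$ is diagonal, with entries $\prod_{l\ne i}(1+t\lambda_l)$. In each entry, the absolute values of the coefficients of degree at least $m$ sum to at most
\[
u^m\prod_l(1+|\lambda_l|/u)\le u^m\Theta .
\]
Also $\|T\|^2=\|I+A\|\le\Theta$. Hence
\[
|g(1)-\theta^\top\phi|\le u^m\Theta^2R=u^{m-8}D^{12D}R\le uR,
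\]
by the choice of $m$. The total error is at most $2uR\le N^{-1/10}$.

Suppose now that the mask is independent of the data and $m=1$. Read the entries in increasing order. Given $\pi$ and $\Shat$, the vector $\xi$ is standard Gaussian. Considering the top right singular vector of $W$ gives $\bbP(\|W\|>\sqrt u,\ \|W\xi\|\le u)\le\sqrt u$. So $\|W\|\le\sqrt u$ and $\|\xi\|\le R$ except with probability $N^{-1/5}+N^{-1/8}\le N^{-1/10}$. By \eqref{eqn:adj}, $\theta^\top\phi=g(0)=\beta^\top T^\top T\xi$. This is within $3\sqrt uR\le N^{-1/10}$ of $f^*$.
\end{proof}

The function $\theta^\top\phi$ may be very large on the exceptional event. The last step of the proof uses it only on a finite sample, which rarely meets that event.

\textbf{Proof of Theorem~\ref{thm:upper}}. In the first case,
\[
\log D^{2m}\le20\log D+96D\log^2D/\log N\le(\log N)/50 .
\]
In the second case, $p=D\le N^{1/50}$.

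Adjoin the test record to the $n$ labeled records. Let $\mathbf y,\mathbf f\in\bbR^{n+1}$ list their labels and their values of $f^*$. Let $H$ be the orthogonal projection onto the column space of their $(n+1)\times p$ feature matrix. If record $j$ plays the role of the test record, Algorithm~\ref{alg} predicts $(H\mathbf y)_j-H_{jj}y_j$. The records are exchangeable given $\Shat$, so
\[
\bbE L(\fhat)-L^*\le\frac3{n+1}\,\bbE\Bigl[\|(I-H)\mathbf f\|^2+\|H(\mathbf y-\mathbf f)\|^2+\sum_jH_{jj}^2y_j^2\Bigr].
\]

Given the records, $\mathbf y-\mathbf f$ has independent centered entries of variance at most one. So the second term has expectation at most $\bbE\operatorname{tr}H\le p$. The third has expectation at most $p\,\bbE\max_jy_j^2\le Cp\log N$.

By Lemma~\ref{lem:approx}, all $n+1$ records satisfy $|f^*-\theta^\top\phi|\le N^{-1/10}$ except with probability $(n+1)N^{-1/10}$. When they do, the first term is at most $(n+1)N^{-1/5}$. Otherwise it is at most $\|\mathbf f\|^2$, and we use the Cauchy--Schwarz inequality with $\bbE(f^*)^4\le\bbE y^4=3$. Altogether,
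\[
\bbE L(\fhat)-L^*\le C\Bigl(N^{-1/5}+\sqrt{nN^{-1/10}}+\frac{p\log N}{n}\Bigr)\le CN^{-1/40}.
\]
This proves the theorem. \qed

\section{Towards Proof of Theorem~\ref{thm:cond}}\label{app:cond}
Large variances are no longer available to hide the signs. Instead, the mechanism searches for a new source that happens to be close to the current one. It then takes weak measurements of the new source until its posterior mean is exponentially close to zero. After that, a change of sign is almost invisible. Throughout, $k$ is sufficiently large.

\textbf{The models}. Put $V=k^{48}$, $M=k^{72}$, $\sigma=k^{-12}$ and $\zeta=2^{-3k}$. The independent sources are $y\sim N(0,1)$ and $P_{ij}\sim N(0,V^2)$, for $i\le k$ and $j\le M$. Every sensor has independent $N(0,\sigma^2)$ noise. For all $j,j'\le M$ and $e\in\{0,1\}$, the sensors are:
\begin{itemize}
\item {\em comparisons} $P_{1j}-y$, and $P_{i+1,j}-s_i^eP_{ij'}$ for $i<k$;
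\item {\em probes} $\sigma2^{-l}P_{ij}$ for $i\le k$ and $0\le l\le4k$, with $k^2$ copies of each;
\item {\em outputs} $s_k^eP_{kj}$.
\end{itemize}

For all real $z$ we have $|1+z|^{1/2}\le1+z/2-z^2/8+C|z|^3$. We can therefore fix universal constants $\gamma,\gamma'\in(0,1/2)$ such that, for standard normal $\xi$,
\begin{equation}\label{eqn:contract}
\bbE|1+t\xi|^{1/2}\le1-\gamma'\qquad\text{for all }t\in[\gamma/8,2\gamma].
\end{equation}

\textbf{The mechanism}. Draw $J$ and put $q_0=y$. Do the following for $i=1,\dots,k$.
\begin{enumerate}
\item Read the $M$ comparisons $P_{ij}-q_{i-1}$. Let $j_i$ index the reading of least absolute value. Abort if that absolute value exceeds $\sigma$.
\item Let $\alpha$ and $\beta$ be the posterior mean and variance of $P_{ij_i}$ given all readings so far. Compute them in the model $s=\mathbf 1$, in which all signs are $+1$.
\item While $\zeta<|\alpha|\le k^{-6}$, and for at most $k^2$ steps, read an unused probe of $P_{ij_i}$ with $2^{-l}\in(\gamma|\alpha|/2,\gamma|\alpha|]$ and update $(\alpha,\beta)$. Abort unless this ends with $|\alpha|\le\zeta$.
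\item Put $q_i=s_i^{J_i}P_{ij_i}$.
\end{enumerate}
Finally, read the output $q_k$. To abort means to read nothing further. The sensors involving $q_i$ are identified by $(j_i,J_i)$, so the rule is sequential and does not involve $s$.

\begin{lemma}\label{lem:steer}
In the model $s=\mathbf 1$, we have $\beta\in[1/2,2]$ throughout, and the mechanism aborts with probability at most $Ck^{-2}$.
\end{lemma}
\begin{proof}
The choices of sensors depend only on earlier readings and on $J$, so posteriors follow the usual Gaussian formulas. Suppose that at the start of layer $i$, the posterior of $q_{i-1}$ is $N(\alpha_-,\beta_-)$, with $|\alpha_-|\le\zeta$ and $|\beta_--1|\le(i-1)k^{-2}$. This holds for $i=1$.

Given $q_{i-1}$, the comparisons are independent $N(-q_{i-1},V^2+\sigma^2)$ variables. So Step 1 aborts with probability at most
\[
\bbP(|q_{i-1}|>V)+(1-c\sigma/V)^M\le3V^{-2}+e^{-ck^{12}}.
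\]
The comparisons add at most $M/V^2=k^{-24}$ to the posterior precision of $q_{i-1}$. Its new mean $\alpha'$ and variance $\beta'$ thus satisfy $\bbE(\alpha'-\alpha_-)^2=\beta_--\beta'\le4k^{-24}$, conditionally on the earlier layers.

Let $r$ be the selected reading, and put $\lambda=V^2/(V^2+\sigma^2)$. Step 2 gives
\[
\alpha=\lambda(\alpha'+r),\qquad\beta=\lambda^2\beta'+\lambda\sigma^2 .
\]
Set $\alpha=0$ if Step 1 aborted. Then $\bbE\alpha^2\le Ck^{-24}$, and hence $\bbE|\alpha|^{1/2}\le Ck^{-6}$. Also $|\beta-\beta_-|\le Ck^{-24}$.

A probe with $h=2^{-l}$ replaces $(\alpha,\beta)$ by $(\alpha+g\xi,\beta-g^2)$. Here $g=h\beta/\sqrt{1+h^2\beta}$, and $\xi$ is standard normal given the past. While $\beta\in[1/2,2]$ we have $h/4\le g\le2h$, so $g/|\alpha|\in[\gamma/8,2\gamma]$. The probes of one layer therefore reduce $\beta$ by at most $k^2k^{-12}$. This maintains the inductive bound on the variance.

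By \eqref{eqn:contract}, $|\alpha|^{1/2}$ is a supermartingale during Step 3. The maximal inequality shows that $|\alpha|$ exceeds $k^{-6}$ with probability at most $Ck^{-6}/k^{-3}=Ck^{-3}$. Iterating \eqref{eqn:contract}, the probability that $k^2$ probes are read and still $|\alpha|>\zeta$ is at most $(1-\gamma')^{k^2}\zeta^{-1/2}\le k^{-3}$. Summing over the $k$ layers completes the proof.
\end{proof}

\begin{lemma}\label{lem:hybrid}
For every $s$, $\TV(Q_s,Q_{\mathbf 1})\le2k\zeta$. The same bound holds if the order of reading is recorded.
\end{lemma}
\begin{proof}
Compare the sign vectors $(1,\dots,1,s_i,s_{i+1},\dots,s_k)$ and $(1,\dots,1,1,s_{i+1},\dots,s_k)$. The sensors read in layers $1,\dots,i$ involve only the first $i-1$ signs. So under both vectors, the history up to the end of layer $i$ has the same law as under $\mathbf 1$.

If the mechanism has not aborted, the posterior of $P_{ij_i}$ is $N(\alpha,\beta)$, with $|\alpha|\le\zeta$ and $\beta\ge1/2$. Given the history and $q_i$, the later readings have the same law under both vectors. The two laws thus differ by at most $\TV(N(\alpha,\beta),N(-\alpha,\beta))\le2\zeta$. Sum over $i$.
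\end{proof}

\textbf{Proof of Theorem~\ref{thm:cond}}. Let $\mu$ be the measure whose density is the minimum of the densities of the $Q_s$. By Lemma~\ref{lem:hybrid}, its mass is at least $1-\eta$, where $\eta=2k\zeta2^k=2k4^{-k}$.

Let $v$ be the output reading clipped to $[-k,k]$, with $v=0$ after an abort. By Lemmas~\ref{lem:steer} and~\ref{lem:hybrid}, every model aborts with probability at most $Ck^{-2}$. Except with probability $e^{-ck^2}$, we have $|y|\le k$ and all sensor noises are at most $k\sigma$ in absolute value. If these bounds hold and there is no abort, then $|P_{ij_i}-q_{i-1}|\le(k+1)\sigma$ for all $i$. It follows that $|v-\chi_s(J)y|\le2k^2\sigma$. The Cauchy--Schwarz inequality on the two exceptional events now gives
\[
L^*\le\bbE_s(y-\chi_s(J)v)^2\le C/k .
\]
Apply Lemma~\ref{lem:dim} with $\Lambda=k$ and $\delta=Ck^{-1/2}$. For $N,p\le2^{k/2}$, the average risk is at least $1-Ck^{-1/2}$.

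After rescaling to the form \eqref{eqn:model}, the number of sources, the number of sensors and $\|\Sigma\|$ are all less than $k^{C_1}$ for a universal $C_1$. Take $k=\lfloor D^{1/C_1}\rfloor$, and pad with pure-noise sensors that are never read. \qed

\section{Proof of Proposition~\ref{prop:joint}}\label{app:joint}
We use the following bound \citep[Theorem 7.1]{gyorfi}. Suppose that the label and all members of a finite class $\mathcal F$ are bounded by $\Lambda$, and let $\bar f$ be the regression function. Then the empirical least squares minimizer satisfies
\[
\bbE(\fhat-\bar f)^2\le2\min_{f\in\mathcal F}\bbE(f-\bar f)^2+C\Lambda^2(1+\log|\mathcal F|)/n .
\]
Apply this to the clipped labels and the clipped net of Section~\ref{sec:joint}. We have $\Lambda=2\sqrt{\log n}$ and $\log|\mathcal F|\le CDd\log(n\kappa D)$. The Gaussian tail of $y$ and Jensen's inequality give $\bbE(\bar f-f^*)^2\le C/n$.

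The map $X\mapsto X^\top(I+XX^\top)^{-1}$ takes values of norm at most $1/2$, and differentiation shows that it is $3$-Lipschitz. Hence
\[
|f_{U,w}-f_{U',w'}|\le\bigl(3\|U-U'\|+\|w-w'\|\bigr)\|x\| .
\]
Since $\bbE\|x\|^2\le\kappa D$, some member of the net is within $C/n$ of $f^*$ in mean square. Clipping only moves it closer to $\bar f$. The result follows from the triangle inequality. \qed

\end{document}
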